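# Erasing Pattern Languages Shatter Almost All Words over Finite Nonunary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitchell, Scheffer, Sharma and Stephan measured the growth of the VC-dimension of pattern languages by the least length at which n words can be shattered. This paper determines that length, up to an additive constant and over every alphabet, for the class of all erasing pattern languages, with no bound on the number of variables. Over a finite alphabet with at least two letters, the class shatters all but an exponentially small fraction of the words of length at most m, although exponentially many words must be left out. Hence the trivial counting bound on the witness size is exact for almost all n. Over the same alphabets there is even a single set S of density one such that every finite subset of S is the intersection of S with an erasing pattern language. For q letters this takes only q − 1 constant occurrences per pattern, and fewer do not suffice. Over an infinite alphabet, the VC-dimension on words of length at most m lies between the Bell numbers $B_{m-5}$ and $B_{m+2}$ for large m.

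## 1 Introduction

Pattern languages are due to Angluin [1], and the erasing variant, in which variables may be replaced by the empty word, to Shinohara [13]. Their VC-dimension is infinite even for one variable. Mitchell, Scheffer, Sharma and Stephan [10] therefore introduced the *witness size* $vcdws(n)$, the least $m$ such that some $n$ words of length at most $m$ are shattered. It indicates how much a learner gains from knowing that the examples are short.

For the class of all erasing pattern languages, Theorem 6 of [10] gives $vcdws(n)\le 2n$ over one letter and $vcdws(n)\le 4+2\log n$ over two. The lower bounds in [10] come from counting the available words. For infinite alphabets it is noted there only that $vcdws$ is unbounded. The binary construction uses words in which the two letters occur equally often. Counted carefully, it shatters on the order of $2^m/\sqrt m$ words of even length $m$, a vanishing fraction of all words.

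We know of no later improvement of these bounds. Golovnev, Göös, Reichman and Shinkar [8] determined the VC-dimension of substring matching, that is, of the patterns $XwY$, up to lower order terms. It is at most logarithmic in the word length. Erasing patterns have also been studied in other models. Reidenbach [11] showed that they are not learnable from positive data over two, three or four letters, and Gao [7] investigated their teaching complexity.

There are two reasons to expect the counting bound to be improvable. First, permuting the letters in a substitution turns a word of a pattern language into a word of the same length in the same language. Second, two substitutions can be concatenated variable by variable, so a language with many short words also has many longer ones. We show that all the words forced in these ways can be steered into one sparse set, chosen in advance.

For a finite alphabet with $q\ge2$ letters we prove the following.

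- The number of words of length at most $m$ that a largest shattered set omits is exponential in $m$, but is an exponentially small fraction of the total (Theorems 1 and 2). So the counting bound of [10] is exact for almost all $n$, and is off by one for the remaining large $n$ (Theorem 3).
- On one fixed set of density one, erasing patterns define every finite set. If only $r\le q-1$ constant occurrences are allowed, the best possible density is exactly $1/(q-r)!$ (Theorem 4).

Theorems 5 and 6 treat unary and infinite alphabets. Theorem 7 draws the consequence for learning.

The idea of giving each positive word its own variables comes from the proof of Theorem 6 in [10]. Choosing an exceptional set at random is familiar from covering codes [2]. In Section 4 we use periodic factors of nearly the greatest length found in a random word, as in the Erdős–Rényi law for runs [5].

## 2 Preliminaries

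A pattern $\pi$ is a string of constants from $\Sigma$ and variables. Its language $L(\pi)$ consists of all words obtained by replacing each variable consistently by a word of $\Sigma^*$, possibly the empty word $\epsilon$. A finite set $S$ is *shattered* if each of its subsets has the form $L(\pi)\cap S$. Let $vc(m)$ be the largest size of a shattered subset of $\Sigma^{\le m}$. Then
$$vcdws(n)=\min\{m: vc(m)\ge n\}.$$
A *factor* is a contiguous subword. The *offset* of an occurrence is the number of letters before it.

Except in Section 5, $\Sigma=\{a_1,\dots,a_q\}$ with $q\ge 2$ fixed, and all constants may depend on $q$. Put $u=a_1a_2\cdots a_q$ and $N_m=|\Sigma^{\le m}|$. The *density* of a set $A$ is $\lim_m|A\cap\Sigma^m|/q^m$, and "almost all words" means a set of density one. A morphism of $\Sigma^*$ is *null* if it erases every letter, and is a *permutation* if it permutes the letters.

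**Merging Words into a Pattern.** Fix $w_1,\dots,w_s\in\Sigma^*$. Let $E$ be a finite set of words, each with a chosen factorization $x=x_0w_1x_1\cdots w_sx_s$. Let $[x_i]$ be obtained from $x_i$ by replacing each letter $a$ by a variable $X_{x,a}$. Taking all products in one fixed order on $E$, define
$$\pi_E=\Big(\prod_{x\in E}[x_0]\Big)\,w_1\Big(\prod_{x\in E}[x_1]\Big)\cdots w_s\Big(\prod_{x\in E}[x_s]\Big).$$
The members of $L(\pi_E)$ are the words
$$\Big(\prod_{x\in E}h_x(x_0)\Big)\,w_1\Big(\prod_{x\in E}h_x(x_1)\Big)\cdots w_s\Big(\prod_{x\in E}h_x(x_s)\Big),\tag{1}$$
where the $h_x$ are arbitrary morphisms of $\Sigma^*$. In particular $E\subseteq L(\pi_E)$. In (1) we call $x$ *active* if $h_x$ is not null, and say that $x$ *contributes* $|h_x(x_0\cdots x_s)|$ letters.

**Weights.** The *weight* of $A\subseteq\Sigma^+$ is $\mu(A)=\sum_{v\in A}q^{-|v|}$. It satisfies $\mu(AB)\le\mu(A)\mu(B)$. By the union bound, at most a fraction $M\mu(A)$ of the words of length $M$ have a factor in $A$.

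Let $D_k$ be the set of all words $h(v)$ where $v$ contains every letter at least $k$ times and $h$ is neither null nor a permutation. Instances of a fixed pattern whose variables all repeat are known to be rare in random words [3]. We need a bound for all $v$ together.

**Lemma 1.** *There is $\rho<1$ with $\mu(D_k)=O(\rho^k)$.*

**Proof:** Let $k>q$ and let $h,v$ be as in the definition. Let $F$ be the set of nonempty words among $h(a_1),\dots,h(a_q)$. At most $q-1$ members of $F$ are letters, so
$$\mu(F)\le\rho_0:=1-1/q+1/q^2<1.$$
Fix a longest member of $F$, of length $e$. The word $h(v)$ is a product of $n\ge k$ members of $F$, at least $q+1$ of which equal this longest member. For given $F$ and $n$, such products have weight at most $n^{q+1}q^{-e(q+1)}\rho_0^{\,n-q-1}$. For given $e$ there are at most $(2q^e)^q$ sets $F$. Hence
$$\mu(D_k)\le 2^q\sum_{e\ge1}q^{-e}\sum_{n\ge k}n^{q+1}\rho_0^{\,n-q-1},$$
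and any $\rho\in(\rho_0,1)$ will do. ∎

## 3 VC-dimension over finite alphabets

A pattern without constants cannot separate a word from its permuted copies. Constants change those copies, and a typical word offers exponentially many ways to place the constants. For one of these placements, all the copies fall into a sparse random set.

**Theorem 1.** *There is $c>0$ such that $vc(m)\ge(1-2^{-cm})N_m$ for all large $m$.*

**Proof:** Let $b=\lfloor m/(4q)\rfloor$ and $k=\lfloor bq^{-q}/4\rfloor=\Theta(m)$. For a word $x$ with $3m/4\le|x|\le m$, cut its first $2bq$ letters into two consecutive groups of $b$ blocks of length $q$. Call $x$ *rich* if each group has at least $2k$ blocks equal to $u$. By the Chernoff bound, all but an exponentially small fraction of $\Sigma^{\le m}$ is rich.

Let $x$ be rich. A set $I$ of $k$ blocks equal to $u$ in the first group gives a factorization $x=x_0ux_1\cdots ux_k$. There are at least $\binom{2k}{k}\ge2^k$ such sets. For a permutation $\tau\ne\mathrm{id}$, put
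$$x^{I,\tau}=\tau(x_0)\,u\,\tau(x_1)\cdots u\,\tau(x_k).$$
For fixed $x$ these words are distinct. Indeed, $\tau$ can be read off from the second group, and $I$ is then the set of blocks where $x^{I,\tau}$ differs from $\tau(x)$.

Put each word of $\Sigma^{\le m}$ into a set $R$ independently with probability $2^{-k/(2\cdot q!)}$. Call $I$ *safe* for $x$ if $x^{I,\tau}\in R$ for all $\tau\neq\mathrm{id}$. For fixed $x$ these events are independent, and each has probability at least $2^{-k/2}$. So $x$ has no safe set with probability at most $\exp(-2^{k/2})$. By linearity of expectation we can fix $R$ so that $R$ and the rich words without a safe set together form an exponentially small fraction of $\Sigma^{\le m}$.

Let $S$ consist of the rich words that have a safe set, lie outside $R$ and have no factor in $D_k$. By Lemma 1, $S$ has the required size. Factorize each $x\in S$ according to a safe set.

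Let $E\subseteq S$, and write $z\in L(\pi_E)\cap S$ as in (1). Each piece $x_k$ contains every letter at least $k$ times. Since $z$ has no factor in $D_k$, the morphism of every active word is a permutation. With no active word we would have $|z|=qk\le m/16$. With two or more we would have $|z|\ge 3m/2-qk>m$. So exactly one $x$ is active. As $z\notin R$, its permutation is the identity and $z=x$. Thus $L(\pi_E)\cap S=E$. ∎

Conversely, the complement of a shattered set has to behave like a covering code. Let $W(m,s)=\sum_{i\le s}\binom mi(q-1)^i$ be the size of a Hamming ball of radius $s$.

**Lemma 2.** *Let $S\subseteq\Sigma^{\le m}$ be shattered. Suppose that the words of a nonempty set $F\subseteq S$ have no common subsequence longer than $s$, where $s<m$. Then*
$$|\Sigma^m\setminus S|+|F|\ \ge\ \frac{q^m}{2W(m,s)}.$$

**Proof:** Let $C=\Sigma^m\setminus S$ and let $\tau$ be a permutation without fixed letters. For $x\in S\cap\Sigma^m$, take $\pi$ with $L(\pi)\cap S=F\cup\{x\}$. The constants of $\pi$ form a common subsequence of $F$, so there are at most $s$ of them.

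Apply $\tau$ to the values of a substitution that produces $x$. This gives $x'\in L(\pi)$ of length $m$, and $x'\ne x$ because $s<m$. Hence $x'\in C\cup F$. Moreover, $x$ differs from $\tau^{-1}(x')$ in at most $s$ positions. It follows that $q^m-|C|\le(|C|+|F|)W(m,s)$. ∎

**Theorem 2.** *There is $c'>0$ such that $vc(m)\le N_m-2^{c'm}$ for all large $m$.*

**Proof:** Let $j=\lfloor\eta m\rfloor$, where $\eta>0$ is so small that $qj<m$ and $W(m,qj)\le q^{m/2}$. Let $S\subseteq\Sigma^{\le m}$ be shattered. If $S$ omits at least $2^j$ words of length $m$, we are done.

For each letter $a$, at least $2^j$ words of length $m$ contain $a$ at most $j$ times. So in the remaining case $S$ contains such a word for each $a$. These at most $q$ words have no common subsequence longer than $qj$. By Lemma 2, $S$ omits at least $q^{m/2}/2-q$ words. ∎

The counting bound is $vcdws(n)\ge\lambda(n)$, where $\lambda(n)=\min\{m:N_m\ge n\}$. The two theorems show how far it can be improved.

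**Theorem 3.** *For all large $n$, $vcdws(n)$ is $\lambda(n)$ or $\lambda(n)+1$. There is $\gamma>0$ such that, for all large $N$, the number of $n\le N$ with $vcdws(n)\neq\lambda(n)$ lies between $N^\gamma$ and $N^{1-\gamma}$.*

**Proof:** Theorem 1 gives $vc(m+1)\ge N_m$ for large $m$, which proves the first claim. For large $m$, the exceptional $n$ with $\lambda(n)=m$ are exactly those with $vc(m)<n\le N_m$. Their number lies between $2^{c'm}$ and $2^{-cm}N_m$. Sum over $m$ and use $N_m=\Theta(q^m)$. ∎

## 4 One witness set for all lengths

In Theorem 1 the length bound kept two words from being active together. We now remove it, so that a pattern must also reject all longer words of the witness set. At the same time we use only a bounded number of constants. Let $vc_r(m)$ be defined like $vc(m)$, for patterns with at most $r$ constant occurrences.

**Theorem 4.** *Let $0\le r\le q-1$. There is a set $S\subseteq\Sigma^*$ of density $1/(q-r)!$ such that every finite $E\subseteq S$ equals $L(\pi)\cap S$ for a pattern $\pi$ with at most $r$ constant occurrences. This density is optimal, since*
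$$vc_r(m)=\Big(\frac1{(q-r)!}+o(1)\Big)N_m.$$

We cut each word around a power of $u$ that is almost as long as one can expect to find in it. Merging places these powers next to each other. A typical word has room for such a product only if one active word contributes all but a few letters. The possible insertions are then few enough to be absorbed by a random set.

Put $w=a_1\cdots a_r$. For large $d$ define
$$H(d)=\lfloor\ln\ln\ln d\rfloor,\quad K(d)=\lfloor\ln\ln H(d)\rfloor,\quad \kappa(d)=\lceil d^{1/4}\rceil,\quad \ell(d)=\Big\lfloor\frac1q\log_q\frac d{K(d)}\Big\rfloor .$$
The functions $H$ and $K$ are nondecreasing and unbounded. For all sufficiently large $d$ we have $\ell(d)\ge10$, $H(d)+r\le\kappa(d)$, and
$$K(d)/d\ \le\ q^{-q\ell(d)}\ \le\ q^qK(d)/d,\tag{2}$$
$$d\le q^{2q\ell(d)},\qquad K(d^2)\,q^{2qK(d^2)}\le H(d).\tag{3}$$
Only words longer than a sufficiently large constant are considered for membership in $S$.

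Call a word $y$ of length $d$ *good* if the following hold with $\kappa=\kappa(d)$.

- **(G1)** Every factor of length $\kappa$ contains $u$.
- **(G2)** No permutation, the identity included, maps a factor of length $\kappa$ to a factor at a different offset.
- **(G3)** The word $u^{\ell(d)}$ occurs at an offset of at least $d/2$.

**Lemma 3.** *Almost all words are good.*

**Proof:** Choose $y\in\Sigma^d$ uniformly. Condition (G1) fails with probability at most $d(1-q^{-q})^{\lfloor\kappa/q\rfloor}$. Exposing the letters from left to right shows that (G2) fails with probability at most $q!\,d^2q^{-\kappa}$.

Let $Y$ count the occurrences in (G3), and let $p=q^{-q\ell(d)}$. By (2), $\mathbb EY\ge K(d)/3$. Two overlapping occurrences whose offsets differ by $j\geq 1$ have joint probability at most $pq^{-j}$, and disjoint ones are independent. So $\operatorname{Var}Y\le3\,\mathbb EY$, and Chebyshev's inequality gives $\Pr(Y=0)\le9/K(d)$. ∎

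The next lemma deals with permutations and small insertions.

**Lemma 4.** *There is a set $R$ of density zero with the following property. Almost every word $y$ is good and, with $d=|y|$, has a factorization*
$$y=y_0\,w\,y_1y_2y_3,\qquad |y_0|\ge\kappa(d),\quad|y_1|\ge d/6,\quad y_2=u^{\ell(d)},$$
*such that $R$ contains every word*
$$f_0\,\tau(y_0)\,g\,\tau(y_1)\,f_1\,\tau(y_2)\,f_2\,\tau(y_3)\,f_3\tag{4}$$
*in which $\tau$ is a permutation, $|g|\ge r$, $g\ne\tau(w)$ and $|f_0gf_1f_2f_3|\le H(d)+r$.*

**Proof:** Let $y$ be good, and write $H=H(d)$ and $\kappa=\kappa(d)$. Fix $y_2$ using (G3). For $1\le j\le d/(20\kappa)$, use (G1) to choose an occurrence of $w$ within the factor of length $\kappa$ at offset $5j\kappa$. This gives at least $\sqrt d$ factorizations of the required shape. Their values $i=|y_0|$ are at least $5\kappa$ and differ pairwise by at least $4\kappa$. Let $Z(y,i)$ be the set of words (4) for the value $i$.

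We claim that, for fixed $y$, these sets are disjoint. Suppose that $z\in Z(y,i)\cap Z(y,i')$ with $i<i'$. Then $z$ begins both with $f_0\tau(y_0)g\tau(y_1)$ and with $f_0'\tau'(y_0')$, where $y_0'$ is the prefix of $y$ of length $i'$. The words $f_0,f_0',g$ have length at most $\kappa$. So the factor of $z$ of length $\kappa$ at offset $\kappa$ lies within both $\tau(y_0)$ and $\tau'(y_0')$. Now (G2) gives $|f_0|=|f_0'|$, and then (G1) gives $\tau=\tau'$.

Let $v$ be the prefix of $y_1$ of length $\kappa$. Since $i'\ge i+4\kappa$, the word $g\tau(v)$ is the image under $\tau$ of a factor of $y$ at offset $i$. Thus $v$ occurs in $y$ at the offsets $i+|g|$ and $i+r$. By (G2), $|g|=r$. But then $g=\tau(w)$, a contradiction. This proves the claim.

The words of $Z(y,i)$ have lengths in $[d,d+H]$, and
$$|Z(y,i)|\le q!\,(2q^{H+r})^5=(\ln\ln d)^{O(1)}.$$
Put each word with length in $[d,d+H]$ into a set $R_d$ independently with probability $H^{-3}$. For fixed $y$, the events $Z(y,i)\subseteq R_d$ are independent, and for large $d$ each has probability at least $d^{-1/4}$. Say that $y$ *fails* if none of them occurs. This has probability at most $\exp(-d^{1/4})$.

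The expected weight of $R_d$ is $(H+1)H^{-3}$. So we can fix $R_d$ such that $\mu(R_d)$ and the fraction of failing words in $\Sigma^d$ add up to at most $2H^{-2}$. Let $R=\bigcup_dR_d$. The fraction of $\Sigma^M$ lying in $R$ is at most
$$\sum_{M-H(M)\le d\le M}2H(d)^{-2}=O(1/H(M)),$$
which tends to zero. Together with Lemma 3 this completes the proof. ∎

It remains to exclude large insertions. Let $P=\{v^j:v\in\Sigma^+,\ j\ge10\}$. Then
$$\mu(P)\le\sum_{p\in P}q^{-|p|/2}\le\sum_{e\ge1}\frac{q^{-4e}}{1-q^{-e/2}}<\frac12.\tag{5}$$
Call a word of length $M$ *typical* if it has no factor of any of the following kinds.

- **(T1)** A product of $\lceil2\log_2M\rceil$ members of $P$.
- **(T2)** A square $vv$ with $|v|\ge M^{1/4}$.
- **(T3)** A member of $D_k$, where $k=\lceil M^{1/4}\rceil$.
- **(T4)** A product of $t\ge2$ members of $P$, one of which is $\tau(u)^j$ for a permutation $\tau$ and a $j$ with $q^{-qj}\le q^q\,tK(M)/M$, while the others have total length at least $K(M)$.

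**Lemma 5.** *Almost all words are typical.*

**Proof:** It suffices to show that each of the four families has weight $o(1/M)$. For (T1) the weight is at most $M^{-2}$, by (5). For (T2) it is at most $\sum_{e\ge M^{1/4}}q^{-e}$. For (T3) apply Lemma 1.

For (T4), write $K=K(M)$ and fix $t$. The distinguished member has $t$ possible places, and its possible values have weight $O(tK/M)$. By (5), the sum of $q^{-(\text{total length})}$ over all choices of the other members is at most $q^{-K/2}2^{-(t-1)}$. The total weight is therefore
$$O\Big(\frac{Kq^{-K/2}}M\sum_{t\ge2}t^22^{-t}\Big)=o(1/M).\qquad∎$$

**Proof of Theorem 4:** Let $S'$ be the set of sufficiently long words that are good and typical, lie outside $R$ and have a factorization as in Lemma 4. It has density one.

Let $\Gamma$ be the group of permutations fixing $w$, so that $|\Gamma|=(q-r)!$. Form $S\subseteq S'$ by keeping one word from each $\Gamma$-orbit that meets $S'$. Good words contain every letter, so these orbits have size $|\Gamma|$. Thus $S$ has density $1/(q-r)!$.

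For $E=\emptyset$ the pattern $XX$ works, by (T2). For a nonempty finite $E\subseteq S$, form $\pi_E$ from the factorizations of Lemma 4, with $(w_1,w_2,w_3)=(w,\epsilon,\epsilon)$. It has $r$ constant occurrences and generates all words of $E$.

Let $z\in L(\pi_E)\cap S$ have length $M$, and write it as in (1). We must show that $z\in E$. Let $t$ be the number of active words. Since $M>r$, we have $t\ge1$. For active $x$ put $e_x=|h_x(u)|\ge1$, and note that $x$ contributes at most $e_x|x|$ letters. The images of the pieces $x_2$ form the factor
$$\prod_{x\text{ active}}h_x(u)^{\ell(|x|)}\tag{6}$$
of $z$. This is a product of $t$ members of $P$. Hence $t\le2\log_2M$ by (T1), and $e_x<M^{1/4}$ for every active $x$ by (T2).

*The main contributor is permuted.* Let $y$ be an active word that contributes the most letters, and let $d=|y|$. It contributes at least $(M-r)/t$ letters, so
$$d\ge\frac{M-r}{2M^{1/4}\log_2M}\ge\sqrt M.$$
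By (G1), $y_1$ contains each letter at least $\lfloor d/(6\kappa(d))\rfloor\ge\sqrt d\ge M^{1/4}$ times. So (T3) forces $h_y$ to be a permutation $\tau$. Then $y$ contributes exactly $d-r$ letters, which gives $M/t\le d\le M$.

*The other words contribute little.* By (2), $q^{-q\ell(d)}\le q^q\,tK(M)/M$. Since (6) is not a factor of kind (T4),
$$\sum_{x\text{ active},\ x\ne y}e_x\,\ell(|x|)<K(M).$$
Every $x$ in this sum has $\ell(|x|)<K(M)$, so $|x|\le q^{2qK(M)}$ by (3). Together these words contribute at most $K(M)q^{2qK(M)}$ letters. As $M\le d^2$, this is at most $H(d)$, again by (3).

*Only $y$ is active.* We have shown that $z$ has the form (4) with $|f_0gf_1f_2f_3|\le H(d)+r$ and
$$g=\Big(\prod_{x\text{ after }y}h_x(x_0)\Big)\,w\,\Big(\prod_{x\text{ before }y}h_x(x_1)\Big).$$
Since $|g|\ge r$ and $z\notin R$, Lemma 4 gives $g=\tau(w)$. All pieces $x_0$ and $x_1$ contain every letter, by (G1), so a second active word would make $|g|>r$. Hence $t=1$ and $g=w$. It follows that $\tau\in\Gamma$ and $z=\tau(y)$. Both $y$ and $z$ lie in $S$, so $z=y\in E$.

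The set $S$ gives the lower bound on $vc_r(m)$. For the upper bound, a pattern with at most $r$ constant occurrences takes its constants from some set of $r$ letters. Its language is invariant under the permutations that fix each of these letters. That group has $(1/(q-r)!+o(1))N_m$ orbits on $\Sigma^{\le m}$, because almost all words contain every letter. There are at most $2^q$ choices of the $r$ letters. So the binary logarithm of the number of sets $L(\pi)\cap\Sigma^{\le m}$ is at most $q$ plus the number of orbits, and this bounds $vc_r(m)$. ∎

Theorems 1 and 4 cannot be combined into one set with exponentially sparse complement. Suppose that all finite subsets of $S$ are shattered and that $x\in S$ has length $s$. Then Lemma 2, with $F=\{x\}$, shows that $S$ omits a fraction $\Omega(m^{-s})$ of $\Sigma^m$.

## 5 Unary and infinite alphabets

Over one letter the counting bound is far from the truth, and it is the upper bound $2n$ of [10] that is nearly exact.

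**Theorem 5.** *If $\Sigma=\{a\}$, then $2n-3\le vcdws(n)\le2n-2$ for $n\ge2$.*

**Proof:** Identify $a^i$ with $i$. Every pattern language has the form $c+A$, where $c\geq 0$ and $A\subseteq\mathbb N$ is closed under addition. Let $S$ be shattered, with $n$ elements and maximum $m$, and let $c+A$ cut out $S\setminus\{m\}$. This language cannot contain both $c+i$ and $m-i$, since it would then contain $m$. So it contains at most half of the numbers in $[c,m]$, and $2(n-1)\le m+1$.

Conversely, $\{0\}\cup\{n,\dots,2n-2\}$ is shattered. For a subset $E$, use $Y^{2n}\prod_{e\in E}X_e^{\,e}$ if $0\in E$, and $a\prod_{e\in E}X_e^{\,e-1}$ otherwise. ∎

Over an infinite alphabet, the right objects to count are words up to renaming of letters. These correspond to partitions of the set of positions. Let $B_n$ be the number of partitions of an $n$-set, and $V_n$ the number without singleton blocks. We use the standard facts
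$$B_{n+1}=\sum_j\binom njB_{n-j},\qquad V_n+V_{n+1}=B_n,\qquad \frac{B_{n-1}}{B_n}\sim\frac{\ln n}n;$$
see [6, 9]. They imply $V_n\sim B_{n-1}$.

A *repeat* in a word consists of two occurrences, possibly overlapping, of the same factor of length two. A letter is *hidden* if it occurs and each of its occurrences is covered by a repeat. Words without hidden letters are rigid under morphisms, much like the morphically primitive words of Reidenbach and Schneider [12].

**Lemma 6.** *Up to renaming, only $o(V_n)$ of the $V_n$ words of length $n$ in which no letter occurs exactly once have a hidden letter.*

**Proof:** Let $\theta=(\ln n)/n$, so that $V_{n-f}=O(\theta^fV_n)$ for fixed $f$. Imposing $f$ independent equalities between positions collapses the positions to $n-f$ points. Only the merged points, of which there are at most $f$, can then be singletons. So the number of our words satisfying these equalities is at most $\sum_j\binom fjV_{n-f-j}=O(\theta^fV_n)$.

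Suppose that a hidden letter occurs $j\le4$ times. If two of its occurrences are adjacent, there are $O(n^{j-1})V_{n-j}=o(V_n)$ possible words. Otherwise, a repeat forces the left neighbours, or the right neighbours, of two of its occurrences to be equal. This is one equality among the other $n-j$ positions, chosen in $O(1)$ ways. The number of such words is $O(n^j\theta^{j+1}V_n)=o(V_n)$.

Suppose that a hidden letter occurs at least five times. A repeat covers at most four positions, so two different repeats contain this letter. Together they use three or four distinct pairs of adjacent positions. Viewed as edges, these pairs form $g\le4$ disjoint paths, which can be placed in $O(n^g)$ ways.

With three pairs, all three factors are equal, and their $3+g$ positions fall into at most two classes of equal letters. With four pairs, after $O(1)$ choices for the place of the common letter, the $4+g$ positions fall into at most three classes. In both cases there are at least $g+1$ independent equalities. The number of such words is $O(n^g\theta^{g+1}V_n)=o(V_n)$. ∎

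**Theorem 6.** *If $\Sigma$ is infinite, then $B_{m-5}\le vc(m)\le B_{m+2}$ for all large $m$. Hence*
$$vcdws(n)=\min\{m:B_m\ge n\}+O(1)\ \sim\ \frac{\ln n}{\ln\ln n}.$$

**Proof:** For the lower bound, apply Lemma 6 with length $m-2$, and then the pigeonhole principle. We obtain at least $V_{m-2}/(2m)\ge B_{m-5}$ words $v$ with the same number of distinct letters, none a renaming of another, in which no letter is hidden or occurs exactly once. Let $a$ be a letter that occurs in none of them, and let $S$ be the set of words $ava$. These have no hidden letters either.

For $E\subseteq S$, form $\pi_E$ with $s=0$. For $E=\emptyset$ use the pattern $a$ instead. Let $z=\prod_xh_x(x)$ lie in $S$. Every letter of $h_x(x)$ occurs at least twice in $h_x(x)$. So the first nonempty factor contains both occurrences of $a$, and $z=h(x)$ for one $x\in E$ and $h=h_x$.

If a letter $b$ of $x$ has $|h(b)|\ge2$, then all positions in the copies of $h(b)$ are covered by repeats. Since $z$ has no hidden letter, each letter of $z$ equals $h(b)$ for some letter $b$ of $x$. The two words have equally many distinct letters, so $h$ is a renaming and $z=x$. Thus $S$ is shattered.

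For the upper bound, let $S\subseteq\Sigma^{\le m}$ be shattered and fix $x\in S$. The patterns that generate $x$ cut out $2^{|S|-1}$ subsets of $S$. The sequence of constants of such a pattern $\pi$ is one of the at most $2^m$ subsequences of $x$. Fix this sequence, of length $j$.

Suppose that a substitution $h$ produces $z\in\Sigma^{\le m}$ from $\pi$. Replace each variable $X$ of $\pi$ by its own string of $|h(X)|$ distinct new variables. The result $\pi'$, possibly empty, has length $|z|$ and the same sequence of constants, and $z\in L(\pi')\subseteq L(\pi)$. So $L(\pi)\cap\Sigma^{\le m}$ is a union of sets $L(\pi')\cap\Sigma^{\le m}$.

Up to renaming of variables, the number of possible $\pi'$ is at most
$$\sum_{j\le i\le m}\binom ijB_{i-j}\le\sum_{i\le m}B_{i+1}\le2B_{m+1}.$$
Hence $|S|-1\le m+2B_{m+1}$, and $|S|\le B_{m+2}$ for large $m$. The last assertion follows from $\ln B_m\sim m\ln m$. ∎

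## 6 Learning from short examples

We return to finite alphabets with $q\ge2$. It was shown in [10] that one positive example makes the version space of nonerasing patterns finite. For erasing patterns, no finite sample from the set $S$ of Theorem 4 has such an effect. However the sample is labelled, the version space still shatters every finite subset of the rest of $S$.

A bound on the length of the examples gives just as little. Consider $t$ independent examples from the uniform distribution on $\Sigma^{\le m}$. A learner that memorizes them and tosses a coin for each unseen word has expected error $\frac12(1-1/N_m)^t$ on any language at all. If the length of the target pattern is unrestricted, knowing that the target is a pattern language improves the worst case only by an exponentially small amount.

**Theorem 7.** *Let $c$ be as in Theorem 1 and let $m$ be large. For every $t$ and every learner that receives $t$ independent uniform labelled examples from $\Sigma^{\le m}$, there is an erasing pattern language on which its expected error is at least*
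$$\tfrac12(1-1/N_m)^t-2^{1-cm/2}.$$

**Proof:** We use random labels, as in [4], but must allow for the information carried by examples outside the shattered set. Write $N=N_m$ and $\delta=2^{-cm}$. Let $S$ be the set from Theorem 1, and let the target be $L(\pi_E)$ for a uniformly random $E\subseteq S$.

Condition on the learner's coins, the sampled words, and the labels of the sampled words that lie in $S$. The labels on the set $U$ of unsampled words of $S$ are still independent fair bits. The hypothesis now depends only on labels outside $S$, so it is one of at most $2^{\delta N}$ fixed functions.

By the maximal form of Hoeffding's inequality, even the best of these makes, in expectation, at least
$$|U|/2-\sqrt{|U|\,\delta N(\ln2)/2}\ \ge\ |U|/2-N\sqrt\delta$$
errors on $U$. Finally, $\mathbb E|U|\ge(1-\delta)N(1-1/N)^t$. Dividing by $N$ gives the bound on average over $E$, and hence for some $E$. ∎

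## 7 Conclusion

The witness size of the class of all erasing pattern languages is $2n+O(1)$ over one letter, $\log_qn+O(1)$ over $q\ge2$ letters, and the inverse of the Bell numbers, up to an additive constant, over infinitely many letters. In the middle case the counting bound is exact for almost all $n$, and on one set of density one the patterns define every finite set.

Two quantitative questions remain open. The first is the exact exponential growth rate of $N_m-vc(m)$. The second concerns the fraction of $\Sigma^m$ omitted in Theorem 4 for $r=q-1$. Our proof makes it tend to zero very slowly, while Lemma 2 leaves room for polynomial decay.
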